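# A Short Convergence Proof for Evolutionary Annealing with Uniformly Centered Mutation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lockett and Miikkulainen gave a martingale argument that complete evolutionary annealing converges on suitable fitness functions when mutation is increasingly centered on the mixing points. This paper derives their theorem from one elementary inequality about a finite sum, with weaker conditions on the fitness function and an explicit error bound. Centering is taken to be uniform over the mixing points, as it is in the original proof. A counterexample shows that the theorem is false if centering is required only at each point separately. Since the formal definition of centering confines the search to atoms of the base measure, the inequality is also applied to continuous mutation with vanishing steps, under conditions on the partition and on the fitness near its minimum.**

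## I. Introduction

Evolutionary annealing may choose any point it has ever evaluated as a parent. Each such point owns a cell of the search space, and its chance of selection is proportional to the measure of that cell times a Boltzmann factor. Lockett and Miikkulainen, who introduced the method, state that it converges in probability to the minima of a suitable fitness function if the search is complete and the mutation distributions are increasingly centered [1, Theorem IV.1]. Their argument compares the sampling distribution with a limit of Boltzmann distributions.

No such comparison is needed. Completeness supplies one good point whose weight stays bounded away from zero. As the temperature falls, that point outweighs all bad points together, so the parent is good with high probability. Centering then passes this property to the child. Section IV-A turns these observations into a proof that uses no martingales, limiting densities, or neighborhood averages.

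The centering hypothesis calls for care in two respects. First, its statement in [1] does not say whether the limit is uniform over the mixing points, although the proof there uses it uniformly. The uniform version is proved here, and Section IV-C refutes the pointwise version. Second, the formal definition, together with the absolute continuity assumed in [1], forces every mixing point to have positive measure. It therefore excludes the Gaussian mutations that it was meant to describe. Section V treats those mutations with the same inequality, under a condition on the partition and a regularity condition on the fitness function.

## II. Background

This section reviews the earlier proof and the classical estimate that replaces it.

### A. The Martingale Argument

The proof in [1] works with the annealing densities

$$g_n(x)=\frac{e^{-f(x)/T_n}}{\int e^{-f/T_n}\,d\lambda}$$

and their pointwise limit $g$. It replaces each mutation distribution by the normalized base measure on a cell, compares $g_n$ with its cell averages, and applies Lévy's martingale theorem to $g$. That route requires $g$ to be a probability density. When the minimizers form a null set, however, $g$ vanishes almost everywhere. The proof below does not involve $g$.

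The algorithm is developed further in a dissertation [2] and a journal article [3], the latter describing it as martingale-driven. Their full texts were not consulted, and the comments on hypotheses in this paper concern [1] only. No earlier martingale-free proof is known to the author.

### B. Laplace's Estimate

The concentration of Boltzmann distributions at low temperature is classical [4]. Lecchini-Visintini, Lygeros, and Maciejowski use a finite-temperature bound of this kind for simulated annealing [5]. Closest to the present argument is the quantitative Laplace principle of Fornasier, Klock, and Riedl for consensus-based optimization [6]. It applies to an arbitrary probability measure, given a lower bound on the mass near the minimizer. The idea of seeking only such a lower bound belongs to this earlier work. Here it is applied to the cell weights of evolutionary annealing, and the required estimate is proved in full.

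## III. Evolutionary Annealing

Let $X$ be a topological space, and let $\lambda$ be a finite measure on a $\sigma$-algebra containing the open sets and the singletons. Rescale so that $\lambda(X)=1$. The fitness function $f:X\to\mathbb R$ is to be minimized. Throughout, the temperatures satisfy $T_n>0$ and $T_n\to0$.

### A. Basic Algorithm

The populations are $P_n=(P_n^k)_{k=1}^K$, and the first is drawn from $\lambda$. The individuals seen up to time $n$ form a finite set $A_n$ of *mixing points*. The space is partitioned into measurable cells $E_n^a$, one for each $a\in A_n$, with $a\in E_n^a$. The point $a$ is called the *owner* of each point in its cell.

A parent $a\in A_n$ is chosen with probability

$$p_n(a)=\frac{\lambda(E_n^a)\,e^{-f(a)/T_n}}{Z_n},\qquad Z_n=\sum_{b\in A_n}\lambda(E_n^b)\,e^{-f(b)/T_n}. \tag{1}$$

Its child is drawn from a mutation distribution $\nu_n^a$. As in [1], every $\nu_n^a$ is assumed absolutely continuous with respect to $\lambda$. Given the past, each member of $P_{n+1}$ thus has distribution

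$$\mathbb G_n=\sum_{a\in A_n}p_n(a)\,\nu_n^a. \tag{2}$$

For $B\subseteq X$, write

$$p_n(B)=\sum_{a\in A_n\cap B}p_n(a),\qquad w_n(B)=\sum_{a\in A_n\cap B}\lambda(E_n^a).$$

So $w_n(B)$ is the measure of the set of points whose owner lies in $B$, and $w_n(X)=1$.

### B. Partitioning the Space

New points are inserted one at a time. Each splits the cell containing it into two parts, one for itself and one for the previous owner. A repeated point changes nothing.

In $\mathbb R^d$, the rule of [1] takes a coordinate in which the two points differ most and cuts halfway between them. It will be called the *midpoint rule*. The main theorem holds for every splitting rule.

## IV. Convergence Properties

This section states the hypotheses and proves the theorem. It then discusses the resulting rate and the role of uniformity.

### A. Convergence Proof

Put $f^*=\inf f$ and $X_\epsilon=\{x:f(x)<f^*+\epsilon\}$. Write $\mathring X_\epsilon$ for the interior of this set and $X_\epsilon^c$ for its complement. As in [1], the algorithm *converges in probability* to the minima of $f$ if $\Pr(P_n^k\in X_\epsilon)\to1$ for every $\epsilon>0$ and every $k$.

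The first hypothesis concerns mutation.

**Definition 1.** *The sequence $(\nu_n^a)_n$ is increasingly centered on $a$ if $\nu_n^a(F_n^a)\to1$ whenever $F_1^a\supseteq F_2^a\supseteq\cdots$ are measurable sets with intersection $\{a\}$. The mutation distributions are increasingly centered uniformly over the mixing points if, almost surely, $\min_{a\in A_n}\nu_n^a(F_n^a)\to1$ for every choice of such sequences.*

The first sentence is the definition given in [1]. The second is the way it is applied there: Equation 10 of [1] uses one error bound for all $a\in A_n$ at once. On a finite space the two notions agree.

The second hypothesis concerns exploration.

**Definition 2.** *The algorithm is complete if each open set of positive measure almost surely meets some $A_n$.*

The third concerns the fitness function. In [1], $f$ is called *suitable* when:

1. $f^*>-\infty$;
2. the $g_n$ are integrable;
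3. the difference between $g_n(a)$ and the average of $g_n$ over sets shrinking nicely to $a$ tends to zero;
4. the sets $X_\epsilon$ are measurable;
5. $\lambda(X_\epsilon)>0$ and $\lambda(\partial X_\epsilon)=0$ for all sufficiently small $\epsilon>0$.

Less than this will be used.

**Definition 3.** *A measurable function $f$ is admissible if $f^*>-\infty$ and $\lambda(\mathring X_\epsilon)>0$ for every $\epsilon>0$.*

Since $\mathring X_\epsilon=X_\epsilon\setminus\partial X_\epsilon$, conditions 1, 4, and 5 make every suitable function admissible.

**Lemma 1.** *Let $f$ be measurable with $f^*>-\infty$, and let $\epsilon,\eta>0$. If $w_n(X_\eta)>0$, then*

$$p_n(X_{2\eta}^c)\le\frac{e^{-\eta/T_n}}{w_n(X_\eta)}, \tag{3}$$

*and consequently*

$$\mathbb G_n(X_\epsilon^c)\le\frac{e^{-\eta/T_n}}{w_n(X_\eta)}+\max_{a\in A_n\cap X_{2\eta}}\nu_n^a(X_\epsilon^c). \tag{4}$$

*Proof:* Adding a constant to $f$ does not change $p_n$, so take $f^*=0$. The mixing points outside $X_{2\eta}$ contribute at most $e^{-2\eta/T_n}$ to $Z_n$. Those in $X_\eta$ contribute at least $w_n(X_\eta)e^{-\eta/T_n}$. Dividing gives Equation 3. Splitting the sum in Equation 2 according to whether $a\in X_{2\eta}$ gives Equation 4. ∎

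**Theorem IV.1.** *Let $f$ be suitable, or merely admissible. Suppose that the algorithm is complete and that its mutation distributions are increasingly centered uniformly over the mixing points. Then $\mathbb G_n(X_\epsilon)\to1$ almost surely for every $\epsilon>0$, and the algorithm converges in probability to the minima of $f$.*

*Proof:* Definition 1 with $F_n^a=\{a\}$ gives, almost surely,

$$\rho_n:=\max_{a\in A_n}\nu_n^a(X\setminus\{a\})\to0.$$

Fix $\epsilon>0$. Since $\lambda(\mathring X_{\epsilon/2})>0$, completeness almost surely provides a time $m$ and a point $b\in A_m\cap X_{\epsilon/2}$. Because $\nu_n^b(\{b\})\to1$, absolute continuity implies $\lambda(\{b\})>0$.

For $n\ge m$, the cell $E_n^b$ contains $b$, so $w_n(X_{\epsilon/2})\ge\lambda(\{b\})$. Also, $\nu_n^a(X_\epsilon^c)\le\rho_n$ for every $a\in A_n\cap X_\epsilon$. Equation 4 with $\eta=\epsilon/2$ yields

$$\mathbb G_n(X_\epsilon^c)\le\frac{e^{-\epsilon/(2T_n)}}{\lambda(\{b\})}+\rho_n\longrightarrow0. \tag{5}$$

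Finally, $\Pr(P_{n+1}^k\notin X_\epsilon)=\mathbb E\,\mathbb G_n(X_\epsilon^c)\to0$ by bounded convergence. ∎

This completes the proof of the main theorem. The rest of the paper examines its scope.

The appearance of atoms is a property of Definition 1, and it persists if the $F_n^a$ are required to be open balls in a metric space. The balls can always be chosen so small that $\nu_n^a(F_n^a)\le\nu_n^a(\{a\})+1/n$.

The method itself does not depend on atoms. Before turning to martingales, the proof in [1] asserts two properties in order to reach its Equation 10. They are (a) and (b) below. Under any interpretation of the hypotheses that supplies them, Lemma 1 replaces the remainder of that proof.

**Proposition IV.2.** *Let $f$ be suitable. Suppose that for every sufficiently small $\epsilon>0$, almost surely:*

*(a) $\nu_n^a(E_n^a)\to1$ uniformly over $a\in A_n\cap\mathring X_\epsilon$;*

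*(b) for large $n$, every cell is contained in $\mathring X_\epsilon$ or disjoint from it.*

*Then the conclusions of Theorem IV.1 hold.*

*Proof:* It suffices to treat small $\epsilon$. Take $\eta=\epsilon/2$ in Equation 4. By (b), eventually $w_n(X_\eta)\ge\lambda(\mathring X_\eta)>0$, so the first term tends to zero. By absolute continuity, almost surely no mixing point lies in the null set $\partial X_\epsilon$. Hence (b) eventually gives $E_n^a\subseteq\mathring X_\epsilon$ for all $a\in A_n\cap X_\epsilon$. The second term then tends to zero by (a). ∎

### B. Convergence Rates

Equation 5 separates the error into a selection term and a mutation term, and it requires no relation between their rates of decay. For the logarithmic schedule $T_n^{-1}=c\log n$, it gives

$$\mathbb G_n(X_\epsilon^c)\le\frac{n^{-c\epsilon/2}}{\lambda(\{b\})}+\rho_n\qquad(n\ge\max\{m,2\}).$$

The time $m$ and the point $b$ are random. Completeness makes $m$ finite but does not bound it.

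### C. Pointwise Centering

Suppose that centering holds only at each mixing point separately. The proof of Theorem IV.1 still gives $\lambda(\{b\})>0$, so Equation 3 gives $p_n(X_\epsilon)\to1$. The fitness of the parent therefore tends to $f^*$ in probability. It follows that the algorithm converges exactly when the difference in fitness between child and parent tends to zero in probability. This can fail, because selection may keep choosing points whose mutation distributions have not yet settled.

**Proposition IV.3.** *For every cooling schedule, there is a complete algorithm on a compact metric space, with a suitable fitness function and mutation increasingly centered on each point, that does not converge in probability.*

*Proof:* Let $X=\{0\}\cup\{1/k:k\ge1\}\subseteq\mathbb R$. Define a probability measure by $\mu(\{1/k\})=2^{-k}$, and put $\lambda=\frac12\delta_0+\frac12\mu$. Let $f(1)=1$ and $f=0$ elsewhere. Use $K=1$, the midpoint rule, and

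$$\nu_n^a=\begin{cases}\mu & \text{if } a=1/k \text{ and } n\le16^k,\\ (1-n^{-1/2})\,\delta_a+n^{-1/2}\mu & \text{otherwise.}\end{cases}$$

Each $X_\epsilon$ is open and closed and has measure at least $3/4$. Every $g_n$ is constant on each of the open sets $\{1\}$ and $X\setminus\{1\}$, so it equals its averages over small sets. Thus $f$ is suitable.

Every point has positive measure, which gives absolute continuity. Also, $\nu_n^a(\{a\})\to1$ for each fixed $a$, which gives pointwise centering. Since $\nu_j^a\ge j^{-1/2}\mu$ for all $a$ and $j$,

$$\Pr(1/k\notin A_n)\le\prod_{j<n}\left(1-2^{-k}j^{-1/2}\right)\le\exp\left(-2^{-k}\,\frac{n-1}{\sqrt n}\right). \tag{6}$$

Every nonempty open set contains some $1/k$, so the algorithm is complete.

Let $k_n$ be the least positive integer with $16^{k_n}\ge n$. Then $2^{k_n}\le2n^{1/4}$, and Equation 6 shows that $\Pr(1/k_n\in A_n)\to1$. With probability $1/2$ the initial point is not $0$, and then $0$ is almost surely never sampled. Hence the event $\{0\notin A_n,\ 1/k_n\in A_n\}$ has probability tending to $1/2$.

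On this event, for $n>16$, the point $a=\min A_n$ has $f(a)=0$ and $\nu_n^a=\mu$. Cells are intervals in $X$, so $a$ owns $0$. Since $Z_n\le1$, it follows that $p_n(a)\ge1/2$ and $\mathbb G_n(\{1\})\ge1/4$. Therefore

$$\liminf_n\Pr\left(f(P_{n+1}^1)=1\right)\ge1/8,$$

whereas $f^*=0$. ∎

## V. Continuous Mutation

The motivating example in [1] is mutation with variance tending to zero. Lemma 1 applies in this setting once the atom $\{b\}$ is replaced by a set of positive measure whose owners remain good.

### A. Convergence with Vanishing Steps

Call the partitions *fine* if, almost surely, every neighborhood of every mixing point contains a cell of positive measure from some generation. The midpoint rule needs no such assumption, because it never lets the owner of a point drift far away.

**Lemma 2.** *Under the midpoint rule in $\mathbb R^d$, if $x$ is owned by $a$ at some time and by $a'$ later, then $\|a'-x\|_\infty\le9^d\|a-x\|_\infty$.*

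*Proof:* List the successive owners as $a=a_0,\dots,a_N=a'$. Put $r_j=\|a_j-x\|_\infty$ and $\ell_j=\|a_j-a_{j+1}\|_\infty$. The cut that transfers $x$ from $a_j$ to $a_{j+1}$ has a normal $u_j\in\{\pm e_1,\dots,\pm e_d\}$ with $u_j\cdot(a_j-a_{j+1})=\ell_j$. The point $x$ and all its later owners lie in the half-space

$$\{y: u_j\cdot y\le u_j\cdot a_j-\ell_j/2\}.$$

Set $h_j=u_j\cdot(a_j-x)\le r_j$. The half-space condition gives $\ell_j\le2h_j$, and it gives $\ell_j\le2(h_j-h_k)$ whenever $k>j$ and $u_k=u_j$. By telescoping, the steps with a given normal have total length at most $2r_j$, where $j$ is the first of them.

Let $j_1<\dots<j_q$ be the steps at which a normal first occurs, so $q\le2d$. The triangle inequality gives

$$r_j\le r_0+2\sum_{i:\,j_i<j}r_{j_i}\qquad(0\le j\le N).$$

By induction $r_{j_i}\le3^{i-1}r_0$, and hence $r_N\le3^qr_0\le9^dr_0$. ∎

**Theorem V.1.** *Let $X$ be a metric space, let $f$ be admissible, and let the algorithm be complete. Assume that:*

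*(i) for every $r>0$, almost surely $\max_{a\in A_n}\nu_n^a\{x:\operatorname{dist}(x,a)\ge r\}\to0$;*

*(ii) for every $\epsilon>0$, there are $\eta,r>0$ such that all points at distance less than $r$ from $X_{2\eta}$ lie in $X_\epsilon$;*

*(iii) either the partitions are fine, or $X$ is a compact box in $\mathbb R^d$ with normalized Lebesgue measure and the midpoint rule.*

*Then the conclusions of Theorem IV.1 hold.*

*Proof:* Fix $\epsilon$ and take $\eta$ from (ii). By (i), the second term of Equation 4 tends to zero. It remains to keep $w_n(X_\eta)$ away from zero. Completeness almost surely provides some $b\in A_m\cap\mathring X_\eta$.

If the partitions are fine, then $X_\eta$ contains a cell $B$ of positive measure. Cells are only ever subdivided, so the owners of points in $B$ stay in $B$.

In a box, choose $s>0$ so that all points of $X$ within sup-distance $2s$ of $b$ lie in $X_\eta$, and put

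$$B=\{x\in E_m^b:\|x-b\|_\infty<9^{-d}s\}.$$

Each cut passes strictly between two points of a cell, so every cell is a box with nonempty interior. Hence $\lambda(B)>0$. By Lemma 2, the owners of points in $B$ stay within $2s$ of $b$.

In both cases $w_n(X_\eta)\ge\lambda(B)>0$ for all large $n$. ∎

On a compact box, every continuous $f$ is admissible and satisfies (ii) by uniform continuity. Gaussians with covariance $\sigma_n^2I$, centered at the parent and conditioned on the box, satisfy (i) when $\sigma_n\to0$. Thus Gaussian evolutionary annealing with the midpoint rule and $\sigma_n\to0$ converges on every continuous fitness function for which it is complete.

### B. The Regularity Condition

Condition (ii) cannot be omitted from Theorem V.1. On $X=[-1,1]$, let $f(x)=x$ for $x\ge0$ and $f(x)=1$ for $x<0$. This function meets suitability conditions 1, 2, 4, and 5. It meets condition 3 at every $a\ne0$, and so almost surely at every mixing point, because $g_n\to0$ uniformly near such a point.

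Use $K=1$, the midpoint rule, $T_n=1/n$, and $r_n=n^{-1/4}$. With probability $n^{-1/2}$, draw the child from $\lambda$. Otherwise draw it uniformly from the points of $X$ within $12r_n$ of the parent. Conditions (i) and (iii) hold.

As in Equation 6, a measurable set $B$ misses $A_n$ with probability at most $\exp(-\lambda(B)(n-1)/\sqrt n)$. So the algorithm is complete, and with probability tending to one $A_n$ meets both $[0,r_n]$ and $[2r_n,3r_n)$. Since cells are intervals, every point of $(r_n,2r_n)$ then has its owner in $X_{3r_n}$, and $w_n(X_{3r_n})\ge r_n/2$. On this event Equation 3 gives

$$p_n(X_{6r_n}^c)\le2e^{-3nr_n}/r_n\to0.$$

For large $n$, a parent in $X_{6r_n}=[0,6r_n)$ has a negative child with probability at least $(1-n^{-1/2})/4$. Hence $\liminf_n\Pr(f(P_{n+1}^1)=1)\ge1/4$, and convergence fails.

## VI. Future Work

Completeness is assumed here, as it is in [1]. It would be useful to know which variance schedules guarantee it, particularly when the variance is scaled to the parent's cell. A quantitative answer, controlling both the discovery time and the weight of the point discovered, would turn Equation 5 into a bound on running time.

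## VII. Conclusion

Annealed selection favors near-optimal parents as soon as good points retain a fixed share of the cell weight. Under uniform centering, a single good point provides that share, and the theorem of Lockett and Miikkulainen follows in a few lines. Pointwise centering is not sufficient. The same inequality handles mutation with vanishing steps under the partition and regularity conditions of Theorem V.1.
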